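# The age of information under optimal Bernoulli gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gossip networks in which each of $N$ nodes is a source and broadcasts, in every slot, its latest information about one randomly chosen source. Channels are ideal, and choices are independent across nodes and slots. For connected networks of bounded degree we determine the least mean age of information up to a factor $1+\varepsilon$ and an additive term $O_\varepsilon(N\log N)$. The answer is the value of a deterministic transport problem. Thus, whenever the optimal age is much larger than $N\log N$, one tree per source is asymptotically optimal. We show that this threshold is sharp. With equal weights, the optimal age on the $L\times L$ torus is asymptotic to $(\kappa L\log L)^2$ for a constant $\kappa>0$. We also find how often a node should send its own information. Under every optimal policy on this torus, almost every node does so with probability asymptotic to $1/(\kappa L\log L)$.

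## 1 Introduction

We consider networks in which every node senses information, relays the information of others, and wants a fresh view of the whole network. A packet describes a single source, so the sources compete for the transmissions of each node. Selen, Nazarathy, Andrew and Vu [1] introduced this model together with *Bernoulli policies*, under which a node picks the subject of its next packet from a fixed distribution. They asked how much of that distribution a node should keep for itself. They gave an asymptotic answer for a one-parameter family of policies on a ring, and proposed other topologies and weighted ages for further study.

Behind their question lies a larger one: *which Bernoulli policy is best on a given network, and what age does it achieve?* The difficulty is that information arrives along the fastest of many random routes. Evaluating even one policy is a problem of first-passage percolation, and here the rates of $N$ such problems must be chosen under shared capacity constraints.

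Much of the later work on the age of gossip follows Yates [2] and concerns one source and prescribed rates. In that setting Maranzatto and Michelen [3] identified the age with a passage time and found its order on every graph of bounded degree. For many sources, Farazi, Klein and Brown [4] bounded the age of scheduled all-to-all updating. The closest optimization result is that of Tripathi, Talak and Modiano [5], who found the best stationary randomized policy when each source has one destination and one prescribed path. We know of no earlier determination of the optimum in the model of [1] when information may use all routes at once.

The deterministic problem that we arrive at is classical. It asks for a network in which carrying a flow $f$ costs $\sqrt f$ per unit length. It goes back to Gilbert [6] and also describes optimal channel networks in hydrology [7]. Balister et al. [8] found its order of magnitude on lattices.

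Our results concern ideal channels and independent Bernoulli policies.

- On networks of bounded degree, policies that use one tree per source are optimal up to a factor $1+\varepsilon$ and an additive $O_\varepsilon(N\log N)$ (Theorem 1). Each source may weight its receivers arbitrarily. The order of the additive term cannot be lowered (Proposition 1).
- With equal weights, we find the order of the optimal age on every vertex-transitive network of bounded degree (Theorem 2), and its first-order asymptotics on rings and planar tori (Theorem 3). On planar tori, policies that only favour nearer sources, as in [1], lose a polynomial factor.
- On every connected network, a square-root law relates the optimal probabilities of sending one's own information to the optimal age. With bounded degree and above the threshold $N\log N$, we identify their reciprocals asymptotically in mean square (Theorem 4).

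Section 2 gives the model and the main theorem. Section 3 applies it to structured networks. Section 4 proves the central estimate, which concerns a single source. Section 5 deduces the main theorem and treats the balance between relaying and sending one's own information.

## 2 Age of information and tree policies

Let $G$ be a connected undirected graph with $N\ge2$ nodes and maximum degree at most $\Delta$. Write $\operatorname{dist}$ for graph distance and $\|\cdot\|$ for the Euclidean norm.

A *policy* is an array $q_v(s)\ge0$ with $\sum_s q_v(s)\le1$ for each node $v$. In each slot, independently of other nodes and slots, $v$ broadcasts its information about $s$ with probability $q_v(s)$. All its neighbours receive the packet. As in [1], the ages satisfy $A_{s,s}(n)=0$ and, for $t\ne s$,
$$A_{t,s}(n+1)=1+\min\big(\{A_{t,s}(n)\}\cup\{A_{v,s}(n):v\sim t\text{ broadcasts about }s\text{ in slot }n\}\big).$$
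We use the stationary version, in which transmissions have been running since time $-\infty$.

Each source has weights $w_{st}\ge0$, with $w_{ss}=0$ and $\sum_t w_{st}=1$. *Equal weights* means $w_{st}=1/(N-1)$ for $t\ne s$. Our objective is
$$\bar A(q)=\frac1N\sum_{s,t}w_{st}\,\mathbb E[A_{t,s}],\qquad A^*=\min_q\bar A(q).$$

The following is the slotted form of the identity in [3]. For trees and rings it appears in [1].

**Lemma 1.** *Fix $s$, and let $X_v^s$ be independent geometric variables on $\{1,2,\dots\}$ with parameters $q_v(s)$, infinite if $q_v(s)=0$. Then $A_{t,s}$ has the law of the least value of $\sum_{v\in\gamma,\,v\ne t}X_v^s$ over paths $\gamma$ from $s$ to $t$.*

*Proof.* We have $A_{t,s}(n)\le m$ exactly when some measurement taken at time $n-m$ or later reaches $t$ by time $n$. Once a node holds such a measurement, only its next broadcast about $s$ matters for this event. The waits for these broadcasts are independent and geometric. ∎

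In particular $\bar A$ is an increasing limit of polynomials in $q$. It is therefore lower semicontinuous, and the minimum exists.

### Trees and loads

For a spanning tree rooted at $s$, let $f_v^s$ be the sum of $w_{st}$ over the proper descendants $t$ of $v$. Choose one tree for each source, and call $x_v=\sum_s\sqrt{f_v^s}$ the *load* of $v$. Using only tree paths in Lemma 1 gives $\bar A(q)\le N^{-1}\sum_{s,v}f_v^s/q_v(s)$. This bound is minimized by the *square-root rule*
$$q_v(s)=\sqrt{f_v^s}\,/\,x_v,$$
and it then equals $\|x\|^2/N$. Let $A_{\rm tree}$ be the least value of $\|x\|^2/N$ over all choices of trees. Thus $A^*\le A_{\rm tree}$.

Let $y$ be the point of least norm in the convex hull of the load vectors. For node lengths $\ell_v\ge0$, define
$$\mathcal M=\frac{\|y\|^2}{N},\qquad \Phi_s(\ell)=\min_{\text{trees rooted at }s}\ \sum_v\ell_v\sqrt{f_v^s}.$$
The minimum of $\langle\ell,\cdot\rangle$ over the convex hull is $\sum_s\Phi_s(\ell)$. For $\ell=y$ this minimum is attained at $y$. Hence
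$$\sum_s\Phi_s(y)=\|y\|^2,\qquad \mathcal M=\frac1N\max_{\ell\ge0,\ \|\ell\|=1}\Big(\sum_s\Phi_s(\ell)\Big)^2.\tag{1}$$

We can choose the trees at random, independently for different sources, so that the mean load is $y$. Since $f_v^s\le1$, this gives $\mathbb E\|x\|^2\le\|y\|^2+N^2$. Therefore
$$\mathcal M\le A_{\rm tree}\le\mathcal M+N.\tag{2}$$
Such duality and rounding for quadratic congestion are familiar from Biswal, Lee and Rao [9]. Our main result is the converse bound, valid for all policies.

**Theorem 1.** *For every $\Delta$ and $\varepsilon>0$ there are constants $C_\Delta$ and $C_{\Delta,\varepsilon}$ such that, for all networks and weights as above,*
$$\mathcal M\le C_\Delta A^*,\qquad \mathcal M\le(1+\varepsilon)A^*+C_{\Delta,\varepsilon}\,N\log N.$$
*Consequently $A^*\sim A_{\rm tree}\sim\mathcal M$ along any sequence of networks of bounded degree for which one of these three quantities, divided by $N\log N$, tends to infinity.*

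We shall use one standard fact repeatedly [10]. A *flow* from $s$ is a nonnegative function on oriented edges with a prescribed nonnegative net inflow at every other node. A concave nondecreasing cost is minimized over all flows by the flow on a spanning tree. Indeed, the minimum is attained at an extreme point, and the support of an extreme point has no cycle. For a general flow, $f_v$ denotes the total outflow at $v$.

## 3 Structured networks

### Transitive networks

Suppose that a transitive group of automorphisms preserves the weights. The point $y$ is unique, so it is constant, and (1) gives
$$y_v=\sqrt{\mathcal M}=\Phi_s(\mathbf 1).\tag{3}$$
For equal weights, let $n_v$ be the size of the subtree rooted at $v$, and put $\Psi=\min\sum_{v\ne s}\sqrt{n_v}$, the minimum being over spanning trees. The number $(N-1)f_v^s=n_v-1$ is the sum of $n_u$ over the children $u$ of $v$. Hence
$$\max\{\Psi-N,\ \Psi/\sqrt\Delta\}\le\sqrt{(N-1)\mathcal M}\le\Psi.\tag{4}$$

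**Theorem 2.** *Let $G$ be vertex-transitive with equal weights, and let $\operatorname{vol}(r)$ be the size of a ball of radius $r$. Up to factors depending only on $\Delta$,*
$$A^*\asymp N\,\Sigma^2,\qquad\text{where}\quad\Sigma=\sum_{r=0}^{\operatorname{diam}G}\operatorname{vol}(r)^{-1/2}.$$

*Proof.* By Theorem 1, (2) and (4), it suffices to show that $\Psi\asymp N\Sigma$.

For the upper bound we use the usual dyadic construction. Let $\mathcal N_k$ be a maximal set that contains $s$ and has pairwise distances at least $2^k$. Then $|\mathcal N_k|\le N/\operatorname{vol}(\lceil2^{k-1}\rceil-1)$. Supply each point of $\mathcal N_k$ from a nearest point of $\mathcal N_{k+1}$. At most $N$ units move at this stage, so by Cauchy–Schwarz its cost is at most $2^{k+1}\sqrt{N|\mathcal N_k|}$. Summing over $2^k\le\operatorname{diam}G$ gives $O(N\Sigma)$.

For the lower bound we split the cost into scales, in the manner of Goel and Estrin [11]. Take an optimal tree. For $m=1,4,16,\dots$ with $m\le N/4$, let $S_m=\{v:n_v\ge m\}$, which is connected. We have $\sum_t\operatorname{dist}(t,S_m)\le\sum_{v\notin S_m}n_v$, so summing geometric series gives
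$$\sum_m\Big(\sqrt m\,|S_m|+\frac1{\sqrt m}\sum_t\operatorname{dist}(t,S_m)\Big)=O(\Psi).\tag{5}$$

Let $r_m$ be the largest integer with $\operatorname{vol}(2r_m)\le m$. A walk of fewer than $2|S_m|$ steps visits all of $S_m$. Taking every $(r_m+1)$th node of this walk shows that at most $m+2m|S_m|/(r_m+1)$ nodes lie within distance $r_m$ of $S_m$. Thus either $|S_m|\ge N(r_m+1)/(8m)$, or half the nodes are at distance at least $r_m+1$ from $S_m$. In both cases the $m$th term of (5) is at least $N(r_m+1)/(8\sqrt m)$. Moreover,
$$\sum_m\frac{r_m+1}{\sqrt m}\ge\frac12\sum_{r:\,\operatorname{vol}(2r)\le N/16}\operatorname{vol}(2r)^{-1/2}\ge\frac14\sum_{r:\,\operatorname{vol}(r)\le N/16}\operatorname{vol}(r)^{-1/2}.$$

The remaining terms of $\Sigma$ sum to at most $8\operatorname{diam}G/\sqrt N$. They are covered by
$$\Psi\ge N^{-1/2}\sum_t\operatorname{dist}(s,t)\ge\tfrac12\sqrt N\operatorname{diam}G,$$
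where the last step uses transitivity and the triangle inequality. ∎

On the torus $\mathbb Z_L^d$, the optimal age is therefore of order $N^2$ for $d=1$, of order $N\log^2N$ for $d=2$, and of order $N$ for each fixed $d\ge3$.

### Rings and planar tori

**Theorem 3.** *With equal weights, $A^*\sim\frac29N^2$ on the ring, and $A^*\sim(\kappa L\log L)^2$ on $\mathbb Z_L^2$. Here*
$$\kappa=\inf_{b\ge3}\frac{\Psi(\mathbb Z_b^2)}{b^2\log b}>0.$$

*Proof.* In both cases Theorems 1 and 2 and (4) give $A^*\sim\Psi^2/N$. A spanning tree of the ring has two arms, and the best arms are as equal as possible. So $\Psi\sim\frac43(N/2)^{3/2}$, which gives the first claim.

Put $\psi(L)=\Psi(\mathbb Z_L^2)/L^2$. The preceding proof gives $\psi(L)\asymp\log L$, so $\kappa>0$. An optimal tree of $\mathbb Z_L^2$ lifts to $L'^2$ disjoint trees in $\mathbb Z_{LL'}^2$. Supply their roots, with $L^2$ units each, along an optimal tree of $\mathbb Z_{L'}^2$ stretched by the factor $L$. This shows that
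$$\psi(LL')\le\psi(L)+\psi(L').$$
Also $\Psi(\mathbb Z_L^2)$ is nondecreasing in $L$. To see this, contract one row and one column of edges and discard the surplus flow.

Fix $b\ge3$. For large $L$, choose $k$ with $\log L\le L/b^k<b\log L$, and put $L_0=\lceil L/b^k\rceil$. Then $\psi(L)\le(1+o(1))(k\psi(b)+\psi(L_0))$. Hence $\limsup\psi(L)/\log L\le\psi(b)/\log b$ for every $b$, and so $\psi(L)/\log L\to\kappa$. ∎

Other weights can be treated in the same way. If each source on an even ring puts all its weight on the opposite node, (3) gives $A^*\sim N^2/4$. This is half the value obtained for that objective within the family optimized in [1].

In the plane the gain is much larger. Suppose that, for $v\ne s$, $q_v(s)$ is a fixed nonincreasing function of $\operatorname{dist}(v,s)$. Then $q_v(s)\le C/N$ at distances of at least $L/8$. Let $\operatorname{dist}(s,t)\ge L/4$ and $n=\lfloor L/8\rfloor$. There are at most $4^n$ choices for the last $n$ relays of a path from $s$ to $t$. Each choice has total delay at most $cNn$ with probability at most $(cCn)^n/n!$. Taking $c$ small shows that every such policy has mean age $\Omega(N^{3/2})$.

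### A network in which redundant routes help

**Proposition 1.** *There are arbitrarily large networks with maximum degree $4$ and equal weights for which $A^*\asymp N\log N$ and $A_{\rm tree}\ge1.07\,A^*$.*

*Proof.* Start with the complete ternary tree of depth $h$, and call its vertices hubs. For each hub $x$ with children $x_1,x_2,x_3$, replace the three edges to the children by two new nodes $u_1,u_2$, where $u_i$ is adjacent to $x$, $x_i$ and $x_3$. The *cell* of $x$ is $\{x,u_1,u_2\}$, or $\{x\}$ for a leaf. Its *region* is the union of the cells at or below $x$.

At depth $k$ a region has $N_k=(5\cdot3^{h-k}-3)/2$ nodes. Put $\phi_k=N_{k+1}/(N-1)$. Then $3^k\phi_k\le1/3$, and $3^k\phi_k\to1/3$ as $h-k\to\infty$.

Take a cell at depth $k<h$. In any tree rooted outside its region, $f_x\ge3\phi_k$. Each $u_i$ carries the region of $x_i$, and one of them also carries that of $x_3$. Hence $\sqrt{f_{u_1}}+\sqrt{f_{u_2}}\ge(1+\sqrt2)\sqrt{\phi_k}$, and
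$$A_{\rm tree}\ge\frac1N\sum_{k<h}3^k\phi_k(N-N_k)^2\Big(3+\frac{(1+\sqrt2)^2}2\Big)=\Big(\frac92+\sqrt2-o(1)\Big)\frac{Nh}3.$$

Now let each node of a cell at depth $k$ give probability $p=(1-h^{-1/2})/N$ to every source, and a further $h^{-1/2}/N_k$ to every source in its region. On the way from $s$ to $t$, the cells whose regions contain $s$, together with the cell of $t$, contribute mean delay $O(N\sqrt h)$. Every other cell on the way is crossed downwards. Crossing to $x_1$ or $x_2$ takes mean time at most $2/p$. Crossing to $x_3$ takes mean time at most $3/(2p)+1$, because either relay will do. Therefore
$$A^*\le\sum_{k<h}3^k\phi_k\Big(\frac{11}{2p}+1\Big)+O(N\sqrt h)\le\Big(\frac{11}2+o(1)\Big)\frac{Nh}3.$$
Finally $(9+2\sqrt2)/11>1.07$, and $A^*\ge(A_{\rm tree}-N)/C_4$ by (2) and Theorem 1. ∎

## 4 A sharp bound for one source

Fix a source $s$ and write $w_t=w_{st}$. Call positive node lengths *$\rho$-smooth* if $\ell_u\ge\rho\ell_v$ for all neighbours $u,v$. Give the nodes independent exponential delays $X_v$ with arbitrary rates $r_v$. Let $T(t)$ be the passage time from $s$ to $t$, defined as in Lemma 1, and put
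$$F=\sum_tw_t\,\mathbb E\,T(t),\qquad Q=\sum_v\ell_v^2r_v,\qquad W=F+Q.$$

**Proposition 2.** *For $\rho\in(0,1)$ and $\varepsilon>0$ there are constants $C_0=C_0(\Delta,\rho)$ and $C_1=C_1(\Delta,\rho,\varepsilon)$ such that, for all $\rho$-smooth lengths and all rates,*
$$\Phi_s(\ell)\le C_0W,\qquad 2\Phi_s(\ell)\le(1+\varepsilon)W+C_1\|\ell\|\sqrt{\log N}.$$

If information had to follow a fixed tree, the bound $2\Phi_s(\ell)\le W$ would follow from $f/r+\ell^2r\ge2\ell\sqrt f$. The task is to keep the constant $2$ when routes are chosen after the delays are seen.

We select a random tree whose long branches stay apart from each other. Each branch can then be charged for the rates around it, with no rate charged twice. A one-dimensional estimate shows that delay and charge together pay for a straightened version of the branch.

### Covering an interval

The next lemma adapts the resistance bound of Lyons, Pemantle and Peres [12].

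**Lemma 2.** *Let $I_v$ be finitely many intervals of lengths $\ell_v$, with independent exponential costs $Z_v$ of rates $\lambda_v$. For $D\ge0$ and $\varepsilon>0$, put*
$$\Gamma=\min_S\Big\{\sum_{v\in S}Z_v+\varepsilon^{-1}\Big|[0,D]\setminus\bigcup_{v\in S}I_v\Big|\Big\},$$
*where $|\cdot|$ is Lebesgue measure. Then*
$$\mathbb E\Gamma\ge(2-\varepsilon)D-\sum_v\lambda_v\ell_v^2,\qquad\operatorname{Var}\Gamma\le\varepsilon^{-2}\sum_v\ell_v^2.$$

*Proof.* Changing $Z_v$ changes $\Gamma$ by at most $\ell_v/\varepsilon$. The Efron–Stein inequality then gives the variance bound.

For the mean, we may assume that all intervals lie in $[0,D]$. Their endpoints cut $[0,D]$ into segments. Among nonnegative functions that are constant on each segment, let $\varphi$ maximize
$$\mathcal V(\varphi)=2\int\varphi-\sum_v\lambda_v\Big(\int_{I_v}\varphi\Big)^2-\varepsilon\int\varphi^2.$$
Put $J(x)=\sum_{v:\,x\in I_v}\lambda_v\int_{I_v}\varphi$. Optimality gives $\varepsilon\varphi+J=1$ on every segment where $\varphi>0$. Multiplying by $\varphi$ and integrating, we obtain
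$$\int\varphi=\mathcal V(\varphi)\ge\mathcal V(1)=(2-\varepsilon)D-\sum_v\lambda_v\ell_v^2.$$

Let a particle start at $0$ and move right at speed $\varepsilon$. At time $Z_v$ after it reaches or passes the left end of $I_v$, it jumps to the right end $e_v$, if that is still ahead. For every $S$, it reaches $D$ within the time given by the cost of $S$. So its arrival time is at most $\Gamma$.

By memorylessness, a particle at $x$ jumps to $e_v$ at rate $\lambda_v$ for each $I_v$ containing $x$. The drift of $\int_0^x\varphi$ is therefore
$$\varepsilon\varphi(x)+\sum_{v:\,x\in I_v}\lambda_v\int_x^{e_v}\varphi.$$
If $\varphi(x)>0$, this is at most $\varepsilon\varphi(x)+J(x)=1$. If $\varphi(x)=0$, every contributing interval contains the next segment on which $\varphi>0$. The drift is then at most the value of $J$ on that segment, which is at most $1$. Thus the mean arrival time is at least $\int\varphi$. ∎

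### Proof of Proposition 2

We may assume that $W<\infty$. We may also assume that all rates are positive, since raising them slightly does not increase $F$ and changes $Q$ continuously.

Constants in $O(\cdot)$ depend only on $\Delta$ and $\rho$. It suffices to prove the second inequality with $O(\varepsilon)$ in place of $\varepsilon$, for $\varepsilon\le1/10$. Set
$$B=\frac1{\rho\varepsilon^2},\qquad\delta=\varepsilon^6,\qquad\zeta=\delta^4,\qquad\sigma=\frac{\varepsilon^2}{300B},\qquad\alpha=\frac{\varepsilon^2\delta^6}{2000B}.$$
We shall later choose a large integer $R$ and then a small $\theta\le\varepsilon$, both depending only on $\rho$ and $\varepsilon$.

The *mass* of a set of nodes is the sum of their lengths. Give each edge $uv$ the length $(\ell_u+\ell_v)/2$, and let $d$ be the resulting metric. A shortest path from $x$ to $x'$ has mass $d(x,x')+(\ell_x+\ell_{x'})/2$. If $x\ne x'$, this mass is at most $2d(x,x')$.

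**Step 1: choosing a tree.** Put
$$\hat r_v=r_v+\sum_{u\sim v}r_u,\qquad\hat Q=\sum_v\ell_v^2\hat r_v,\qquad Y_v=\max_{u\sim v}\frac1{X_u+X_v}.$$
Smoothness gives $\hat Q=O(Q)$. Since $\mathbb P(Y_v>\xi)\le\sum_{u\sim v}r_ur_v/\xi^2\le\hat r_v^2/\xi^2$, we have
$$\mathbb EY_v\le2\hat r_v,\qquad\mathbb E[Y_v;\,Y_v>\xi]\le2\hat r_v^2/\xi.\tag{6}$$

For a spanning tree rooted at $s$, define
$$c_v=\min\{f_vX_v,\ B\ell_v\sqrt{f_v}\},\qquad\mathcal E=\sum_v\ell_v\sqrt{f_v}.$$
Let $u$ be the parent of $v$, and let $1\le b\le\varepsilon^{-2}$. Since $f_u\ge f_v$ and $\ell_u\ge\rho\ell_v$, we have $c_u+c_v\ge\min\{f_v/Y_v,\ b\ell_v\sqrt{f_v}\}$. Thus
$$\ell_v\sqrt{f_v}\le\frac{c_u+c_v}b\qquad\text{or}\qquad\sqrt{f_v}<b\ell_vY_v.\tag{7}$$
Taking $b=1$ gives, for every tree,
$$\mathcal E\le\ell_s+(\Delta+1)\sum_vc_v+\sum_v\ell_v^2Y_v.\tag{8}$$
Here $2\ell_s\le1/r_s+\ell_s^2r_s\le W$. For the tree of fastest paths we have $\mathbb E\sum_vc_v\le F$, so $\mathbb E\mathcal E=O(W)$. This proves the first assertion.

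From now on, use a tree that minimizes $\sum_vc_v+\varepsilon\mathcal E$. Comparing it with the tree of fastest paths, and then applying (8), gives
$$\mathbb E\sum_vc_v\le F+O(\varepsilon W),\qquad\mathbb E\mathcal E=O(W).\tag{9}$$

The *levels* are the numbers $(1+\zeta)^{-j/2}$ for integers $j\ge0$. A node with $f_v>0$ has the level $a=a(v)$ for which $a^2\le f_v<(1+\zeta)a^2$. Call any node $v$ *$a$-matched* if
$$\delta a\le\ell_v\hat r_v\le a/\delta.$$
For given $a$ this condition is not random. A node with $f_v>0$ is *mismatched* if it is not $a(v)$-matched.

If $\ell_v\hat r_v>a(v)/\delta$, then $a(v)\ell_v\le\delta\ell_v^2\hat r_v$. If $\ell_v\hat r_v<\delta a(v)$ and $v\ne s$, apply (7) with $b=\varepsilon^{-2}$. Its second alternative implies both $Y_v>\hat r_v/(b\delta)$ and $a(v)\ell_v\le b\ell_v^2Y_v$. Hence (6) and (9) give
$$\mathbb E\sum_{v\ne s\text{ mismatched}}a(v)\ell_v\le\delta\hat Q+O(W/b)+2b^2\delta\hat Q=O(\varepsilon^2W).\tag{10}$$

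**Step 2: an exchange inequality.** The cost that our tree minimizes is $\sum_vH_v(f_v)$, where
$$H_v(f)=\min\{fX_v,\ B\ell_v\sqrt f\}+\varepsilon\ell_v\sqrt f.$$
These functions are concave and nondecreasing, so the tree is optimal among all flows.

Let $x\ne x'$ and $m=\min(f_x,f_{x'})>0$. We can withdraw $m$ units from the tree route to $x'$, send them along the tree to $x$, and then send them to $x'$ along a $d$-shortest path. We can also do this with $x$ and $x'$ exchanged. By subadditivity, the new path costs at most $4B\sqrt m\,d(x,x')$ in either case.

Consider an interior node of the tree path from $x$ to $x'$, other than their last common ancestor. Its tree outflow changes by $+m$ in one modification and by $-m$ in the other. For such a node,
$$2H_v(f_v)-H_v(f_v+m)-H_v(f_v-m)\ge\frac{\varepsilon\ell_vm^2}{4f_v^{3/2}}.$$
At every other node the two changes of tree outflow are opposite or zero, so the corresponding difference is nonnegative.

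Neither modification lowers the cost. Adding the two resulting inequalities, and using $\ell_x+\ell_{x'}\le2d(x,x')$ to include the endpoints, we get
$$\sum_v\ell_v\Big(\frac m{f_v}\Big)^{3/2}\le\frac{34B}\varepsilon\,d(x,x').\tag{11}$$
The sum runs over the tree path from $x$ to $x'$, omitting the last common ancestor unless it is $x$ or $x'$.

**Step 3: branches and pieces.** A node has at most one child of its own level. So the nodes with $f_v>0$ split into maximal downward paths of constant level, which we call *branches*. For a branch, write $a$ for its level, $\Lambda$ for its mass, and $K$ for the integer power of two in $(\alpha\Lambda/2,\alpha\Lambda]$. Note that $\sum a\Lambda\le\mathcal E$, where the sum is over all branches.

Call a branch *short* if one of its nodes has $\ell_v>\theta K$. In that case $\Lambda\le2\ell_v/(\alpha\theta)$.

If $w_t>0$, the proper ancestors of $t$ meet at most $2+2\zeta^{-1}\log(1/w_t)$ branches. Bounding $a^2$ by the outflow at the bottom of each branch gives
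$$\sum_{\text{branches}}a^2\le2+2\zeta^{-1}\sum_tw_t\log(1/w_t)\le2+2\zeta^{-1}\log N.$$
By Cauchy–Schwarz,
$$\sum_{\text{short}}a\Lambda\le\frac2{\alpha\theta}\,\|\ell\|\sqrt{2+2\zeta^{-1}\log N}.\tag{12}$$

For every other branch, lay its nodes end to end in $[0,\Lambda]$, with $v$ occupying length $\ell_v$. Inside $[\varepsilon\Lambda,(1-\varepsilon)\Lambda]$, place as many windows of length $K$ as fit, separated by gaps of length $\varepsilon K$. The nodes lying wholly inside one window form a *piece*. There are at most $\Lambda/K$ pieces. The nodes outside them have mass at most $3\varepsilon\Lambda+2K+2\theta\Lambda\le7\varepsilon\Lambda$.

Let $x$ and $x'$ lie in different pieces. We claim:

* **(a)** If the pieces are on the same branch, then $d(x,x')\ge3\sigma K$.
* **(b)** If they are on different branches whose levels satisfy $\delta^2\le a'/a\le\delta^{-2}$, then $d(x,x')\ge20\max(K,K')$.

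For (a), the path in (11) has mass at least $\varepsilon K$, and $m/f_v\ge1/2$ along it. So $d(x,x')\ge\varepsilon^2K/(100B)=3\sigma K$.

For (b), any subtree hanging from the branch of $x$ above its bottom node has total weight less than $\zeta a^2=\delta^4a^2$. It therefore cannot contain $x'$. So the tree path from $x$ to $x'$ leaves this branch upwards through its top or downwards through its bottom. The sum in (11) thus includes nodes of the branch with total mass at least $\varepsilon\Lambda$, and these satisfy $m/f_v\ge\delta^4/2$. It follows that
$$d(x,x')\ge\frac{\varepsilon^2\delta^6\Lambda}{100B}=20\alpha\Lambda\ge20K.$$
Exchanging $x$ and $x'$ completes the proof of (b).

The condition on levels in (b) holds whenever some node is both $a$-matched and $a'$-matched.

**Step 4: deterministic clusters.** For each level $a$ and each integer power of two $K$, consider the $a$-matched nodes with $\ell_v\le\theta K$. Fix a maximal family of disjoint sets of such nodes, each of $d$-diameter at most $\sigma K$ and mass at least $\varepsilon^2\sigma K$. Call these sets *$(a,K)$-clusters*, and fix a *centre* in each. None of these choices depends on the delays.

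For a piece $\pi$ on a branch with parameters $(a,K)$, let $U_\pi$ be the union of the $(a,K)$-clusters that meet $\pi$. By (a) and (b), **the sets $U_\pi$ are pairwise disjoint**.

Let $g_\pi$ be the mass of $\pi\setminus U_\pi$. A piece splits into at most $2/\sigma$ sets of diameter at most $\sigma K$. By maximality, its $a$-matched nodes outside $U_\pi$ have mass at most $2\varepsilon^2K$. No piece contains $s$, so (9) and (10) give
$$\mathbb E\sum_\pi a\,g_\pi=O(\varepsilon^2W).\tag{13}$$

Call an $(a,K)$-cluster *crowded* if more than $R$ centres of $(a,K)$-clusters lie within $5K$ of its centre. Call a branch crowded if one of its pieces meets a crowded cluster with the parameters of that branch.

For a crowded branch, the $a$-matched nodes within $6K$ of its pieces have mass at least $R\varepsilon^2\sigma K$. They therefore contribute at least $\delta R\varepsilon^2\sigma\alpha\cdot a\Lambda/2$ to $\hat Q$. By (b), these sets of nodes are disjoint for different branches. Choosing $R\ge2/(\delta\varepsilon^3\sigma\alpha)$, we obtain
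$$\sum_{\text{crowded}}a\Lambda\le\varepsilon\hat Q.\tag{14}$$
Branches that are neither short nor crowded are called *regular*.

**Step 5: paying for the pieces.** The sets $U_\pi$ depend on the delays, so Lemma 2 cannot be applied to them directly. We apply it to all their possible values.

A *test* consists of a pair $(a,K)$ together with the following data:

- the centre $o$ of an uncrowded $(a,K)$-cluster;
- the centre $o'$ of an $(a,K)$-cluster, within $2K$ of $o$;
- a union $U$ of $(a,K)$-clusters whose centres are within $2K$ of $o$.

For a test, let $I_v$ be the closed interval of length $\ell_v$ centred at $d(o,v)$. Define $\Gamma$ as in Lemma 2, using the nodes $v\in U$, the costs $Z_v=aX_v$ and $D=d(o,o')$. Writing $\mu$ for the mean of $\Gamma$, we have
$$(2-\varepsilon)aD\le a\mu+\sum_{v\in U}\ell_v^2r_v.\tag{15}$$

Put
$$\Xi=\sum_{\text{tests}}\frac a{\varepsilon K}(\Gamma-\mu)^2.$$
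For given $(a,K)$, a node belongs to $U$ in at most $R^22^R$ tests. Indeed, the possible centres $o$ are uncrowded and within $4K$ of each other, so there are at most $R$ of them. Each allows at most $R2^R$ choices of $(o',U)$. The variance bound now gives
$$\mathbb E\,\Xi\le\frac{R^22^R}{\varepsilon^3}\sum_v\ell_v^2\Big(\sum_{K\ge\ell_v/\theta}\frac1K\Big)\Big(\sum_{a\le\ell_v\hat r_v/\delta}a\Big)\le\frac{8R^22^R\theta}{\varepsilon^3\zeta\delta}\,\hat Q\le\varepsilon\hat Q,\tag{16}$$
where the last inequality is our choice of $\theta$.

Now let $\pi$ be a piece of a regular branch. If $U_\pi$ is empty, put $D_\pi=0$. Otherwise, let $x_\pi$ and $x'_\pi$ be the first and last nodes of $\pi$ in $U_\pi$, and let $o$ and $o'$ be the centres of their clusters. Together with $U=U_\pi$ these form a test, and we put $D_\pi=d(o,o')$. Different pieces give different tests.

The intervals $I_v$ of adjacent nodes intersect. So the intervals of the nodes from $x_\pi$ to $x'_\pi$ cover all of $[0,D_\pi]$ except a set of measure at most $2\sigma K$. Take $S$ to be the set of $v\in\pi\cap U_\pi$ with $aX_v\le\ell_v/\varepsilon$. This gives
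$$a\Gamma\le\sum_{v\in\pi}\min\{a^2X_v,\ a\ell_v/\varepsilon\}+\frac{a(g_\pi+2\sigma K)}\varepsilon\le\sum_{v\in\pi}c_v+\frac{ag_\pi}\varepsilon+2\varepsilon aK.$$
Also $\mu\le\Gamma+\varepsilon K+(\Gamma-\mu)^2/(\varepsilon K)$. Insert these bounds in (15) and sum over the pieces of regular branches. Since the sets $U_\pi$ are disjoint,
$$(2-\varepsilon)\sum_\pi aD_\pi\le\sum_vc_v+Q+\Xi+\varepsilon^{-1}\sum_\pi ag_\pi+3\varepsilon\mathcal E.$$
By (9), (13) and (16),
$$2\,\mathbb E\sum_\pi aD_\pi\le(1+O(\varepsilon))W.\tag{17}$$

**Step 6: straightening.** On each regular branch, replace every stretch from $x_\pi$ to $x'_\pi$ by a $d$-shortest path. This gives a walk from the top of the branch to its bottom. Its mass, counted with multiplicity, is at most
$$7\varepsilon\Lambda+\sum_\pi\big(g_\pi+D_\pi+(2\sigma+\theta)K\big).$$
Divert $a^2$ units of flow from the branch to this walk. Apart from these units, each node of the branch carries less than $\zeta a^2$. We have constructed a flow with the original demands, so subadditivity of the square root gives
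$$\Phi_s(\ell)\le\sum_\pi a(D_\pi+g_\pi)+O(\varepsilon)\,\mathcal E+\sqrt2\sum_{\text{short or crowded}}a\Lambda.$$
Taking expectations and using (9), (12), (13), (14) and (17) completes the proof. ∎

## 5 Asymptotics in general networks

Consider a policy with finite mean age. In Lemma 1, choose the fastest path from $s$ to $t$, breaking ties by a fixed ordering of the paths. Let $\gamma_{st}$ be its set of nodes other than $t$. Define $z_v>0$ by
$$z_v^2=\sum_{s,t}w_{st}\,\mathbb E[X_v^s;\ v\in\gamma_{st}].$$
Thus $z_v^2$ is the weighted delay incurred at $v$, and $\|z\|^2=N\bar A(q)$.

*Proof of Theorem 1.* Let $\varepsilon\le1$. Put $\rho^2=\varepsilon/(2\Delta)$ and
$$\ell_v^2=\sum_u\rho^{2\operatorname{dist}(u,v)}y_u^2.$$
These lengths are $\rho$-smooth. They satisfy $\ell\ge y$ and $\|\ell\|^2\le(1+\varepsilon)\|y\|^2$.

For each source $s$, apply Proposition 2 with the rates $r_v=q_v(s)z_v/\ell_v$, and write $F_s$ and $Q_s$ for the corresponding quantities. The capacity constraints give $\sum_sQ_s\le\langle z,\ell\rangle$.

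An exponential delay of rate $r_v$ can be realized as $\ell_v/z_v$ times a sum of $X_v^s$ independent unit exponentials. Its conditional mean, given the geometric variables, is then $X_v^s\ell_v/z_v$. Using the paths $\gamma_{st}$, we obtain $\sum_sF_s\le\langle z,\ell\rangle$ as well.

By (1), $\sum_s\Phi_s(\ell)\ge\|y\|^2$. Summing Proposition 2 over the sources therefore gives $\|y\|^2\le2C_0\langle z,\ell\rangle$ and
$$\|y\|^2\le(1+\varepsilon)\langle z,\ell\rangle+C_1N\|y\|\sqrt{\log N}.\tag{18}$$
By Cauchy–Schwarz, the first inequality with $\varepsilon=1$ gives $\mathcal M\le8C_0^2\bar A(q)$. The second gives
$$\sqrt{\mathcal M}\le(1+\varepsilon)^{3/2}\sqrt{\bar A(q)}+C_1\sqrt{N\log N}.$$
Squaring and rescaling $\varepsilon$ proves the stated bound. The last assertion follows from (2) and $A^*\le A_{\rm tree}$. ∎

### The best $\beta$

We return to the question raised in [1]. Write $\beta_v=q_v(v)$ for the probability that $v$ sends its own information.

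**Theorem 4.** *Let $q$ be any optimal policy.*

*(i) On every connected network, with no restriction on the degrees,*
$$A^*-\sqrt{A^*\log(eN)}\ \le\ \frac1N\sum_v\frac1{\beta_v^2}\ \le\ A^*.$$

*(ii) Along any sequence of networks of bounded degree with $A^*/(N\log N)\to\infty$,*
$$\sum_v\big(1/\beta_v-y_v\big)^2=o(\|y\|^2).$$
*If in addition a transitive group of automorphisms preserves the weights, then $\beta_v=(1+o(1))/\sqrt{A^*}$ for all but $o(N)$ nodes.*

*Proof.* Every path from $v$ begins with the delay $X_v^v$. So $N\bar A$ depends on $\beta_v$ only through an additive term $1/\beta_v$. At an optimum, therefore, $\beta_v>0$ and $\sum_sq_v(s)=1$.

Transferring probability between $\beta_v$ and any other positive $q_v(s)$ shows that $-\partial(N\bar A)/\partial q_v(s)=\beta_v^{-2}$. Consequently
$$\beta_v^{-2}=-\sum_{s:\,q_v(s)>0}q_v(s)\,\frac{\partial(N\bar A)}{\partial q_v(s)}.\tag{19}$$

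To justify and compute these derivatives, fix $s$ and $t$ with $w_{st}>0$, and condition on all delays except $X=X_v^s$. The passage time either does not involve $X$, or equals a constant plus $\min(X,h)$ for some $h\in\{1,2,\dots,\infty\}$. With $p=q_v(s)$ we have $\mathbb E\min(X,h)=(1-(1-p)^h)/p$, and so
$$-p\,\frac{\partial}{\partial p}\,\mathbb E\min(X,h)=\mathbb E[X;\,X<h].$$
This is at most $1/p$, so we may differentiate under the expectation over the other delays.

The event $v\in\gamma_{st}$ is either $\{X<h\}$ or $\{X\le h\}$. For finite $h$ we have $h\,\mathbb P(X=h)\le\mathbb P(X\le h)$. Hence (19) gives
$$0\le z_v^2-\beta_v^{-2}\le\sum_{s,t}w_{st}\,\mathbb P(v\in\gamma_{st}).$$

A geometric variable satisfies $\mathbb E[1/X]=\frac p{1-p}\log\frac1p\le p\log(e/p)$. Thus $\sum_s\mathbb E[1/X_v^s]\le\log(eN)$ for each $v$. By Cauchy–Schwarz,
$$\sum_v\big(z_v^2-\beta_v^{-2}\big)\le\|z\|\Big(\sum_{v,s}\mathbb E[1/X_v^s]\Big)^{1/2}\le N\sqrt{A^*\log(eN)}.\tag{20}$$
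This proves (i).

For (ii), Theorem 1 gives $\|z\|\sim\|y\|$, and the last term of (18) is $o(\|y\|^2)$ for each fixed $\varepsilon$. Since $\ell\ge y\ge0$, we have $\|\ell-y\|^2\le\|\ell\|^2-\|y\|^2\le\varepsilon\|y\|^2$. As $\varepsilon$ is arbitrary, (18) yields $\langle z,y\rangle\ge(1-o(1))\|y\|^2$. Hence $\|z-y\|=o(\|y\|)$.

Since $z_v\ge1/\beta_v$, (20) gives $\sum_v(z_v-1/\beta_v)^2=o(\|y\|^2)$, and the first claim follows. The transitive case follows from (3) and Markov's inequality. ∎

With equal weights, Theorems 3 and 4 show that almost every node of an optimal policy has
$$\beta_v\sim\frac3{\sqrt2\,N}\quad\text{on the ring},\qquad\beta_v\sim\frac1{\kappa L\log L}\quad\text{on }\mathbb Z_L^2.$$
On the ring, a node favours its own information over the average source by a constant factor, as it does in [1]. In the plane that factor grows like $\sqrt N/\log N$.

## 6 Conclusion

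For ideal channels and bounded degree, we have reduced the design of Bernoulli gossip to a deterministic transport problem, with an error of the best possible order. When the optimal age is much larger than $N\log N$, redundant routes give no first-order gain, and one tree per source with the square-root rule is asymptotically optimal. In the same regime, the optimal load vector determines how nodes balance their own information against relaying.

Several questions remain. We have no closed form for $\kappa$, and we give no efficient method for computing optimal trees. On tori of dimension three or more we know only the order of the optimal age. Lossy channels and interference are not covered. With losses, several relays can overhear the same transmission with different outcomes, so redundancy may help even along long routes.
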